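\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{law}{Law}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\title{Classes of service under perfect competition when quality has many
dimensions: a price law for independent requirements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\parindent0.0cm
\parskip0.15cm
\maketitle

\begin{abstract}
A service has $d$ quality attributes, each customer has a minimal requirement
for every one of them, and a class that gives quality $b$ to a mass $M$ of
customers costs $c\,(b_1\cdots b_d\,M)^s$, where $0<s<1$.
Lehmann described the classes created by free entry when $d=1$ and willingness
to pay is independent of the requirement.
We treat every $d$, and let willingness to pay depend on the requirements in
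any way.
If the requirements for different attributes are independent, then, in every
equilibrium and outside a small set of customers, the price paid is a product
of explicit factors, one for each attribute, times a surcharge that lies
between a constant and a constant multiple of $d^{(1-s)/2}$.
The constants depend only on the mass of the excepted set.
For identically distributed attributes that do not sustain a universal class,
the surcharge has exactly the order $d^{(1-s)/2}$, so that prices are
determined up to a factor that does not grow with $d$.
In this case, under moment conditions, serving a fixed share of the customers
takes $e^{dI+o(d)}$ of the equilibrium classes, for an explicit mutual
information $I$; the cost of serving everyone is determined up to a constant
factor; and grading each attribute separately is exponentially more expensive
than what competition does.
For bounded requirements with arbitrary dependence, a convex program gives the
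prices of most customers up to a logarithmic factor.
\end{abstract}

\section{Introduction}
\label{sec:intro}
\subsection{Background}
Think of a carrier that guarantees several aspects of a connection at once:
delay, jitter, loss and availability, each of them for several regions and for
several periods of the day.
A customer has a threshold for every aspect and has no use for a service that
misses one of them.
Large networks are cheaper, per packet, than small ones, and so nobody will
build a network for each vector of thresholds.
Customers will be pooled into classes, and most of them will get more than
they asked for.

Lehmann~\cite{Lehmann} studied the classes that competition creates when there
is a single aspect.
He found either one universal class or a ladder of classes.
When requirements follow a power law, the grades of the ladder form a geometric
progression, and the price of equipment does not move them.
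He regarded the restriction to one dimension as severe.
He also needed an assumption, Decoupling, under which requirement and
willingness to pay are independent, and he named its removal as the main
theoretical challenge left by his paper.

One may expect that, with several attributes, the market will put a ladder on
each of them and offer every combination of grades. Call this a {\em grid}.
The expectation is wrong already for two attributes.
Take the case that Lehmann compares to the Paris Metro: a share $1/q$ of the
customers require more than $q\geq1$, and giving quality $b$ to a mass $M$
costs $\sqrt{bM}$. Suppose that everybody buys.
The ladder has grades $2,4,8,\ldots$, sold at prices $2,4,8,\ldots$.
With two independent attributes of this kind and cost $\sqrt{b_1b_2M}$, the
grid sells $(2,2)$ at price $4$ and everything else at price $8$ or more.
A newcomer who sells $(3,3)$ at price $7$ attracts a mass $4/9-1/4=7/36$.
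Its average cost is $18/\sqrt7<7$, and it makes a profit.
The customers it leaves behind form an irregular region, the next entrant cuts
another piece from that region, and one soon loses track of the classes.

What, then, does a given customer pay? How many classes share the market?
Which grades do they offer? How much of this depends on Decoupling, or on the
price of equipment?
We shall answer these questions without following the entrants one by one.

\subsection{Main results}
Giving quality $b=(b_1,\ldots,b_d)$ to a mass $M$ of customers costs
$c\,(b_1\cdots b_dM)^s$, and the total mass of customers is one.
Except in the last item below, the requirements $q_1,\ldots,q_d$ of a random
customer are independent. Willingness to pay may depend on them in any way.

Put $\theta=s/(1-s)$. Draw the distribution function of $q_j^{\theta}$, take
its least concave majorant, and let $g_j$ be the slope of that majorant.
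The {\em reference price} of a customer with requirements $q$ is
\begin{equation}
\label{eq:P}
P(q)=c\,\prod_{j=1}^{d} g_j(q_j^{\theta})^{-(1-s)} .
\end{equation}
An attribute is {\em flat} if $g_j$ is a uniform density.
When everybody buys, a universal class is an equilibrium exactly when all
attributes are flat (Claim~\ref{cl:boundary}).
\begin{itemize}
\item (Prices, Theorem~\ref{th:price}) For each $\varepsilon>0$ there is a
number $K$, depending on nothing else, such that in every equilibrium all
served customers, except for a mass $\varepsilon$, pay between $P(q)/K$ and
$K\,d^{(1-s)/2}P(q)$.
If the attributes are identically distributed and not flat, the upper estimate
gives the true order:
\[
\mbox{price}\ \asymp\ d^{(1-s)/2}\,P(q),
\]
with constants that do not depend on $d$, on $c$ or on willingness to pay.
The lower estimates bind the average costs of any system of classes, whether
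or not it is competitive.
\item (Classes, Theorem~\ref{th:classes}) For identically distributed, non-flat
attributes with $\E(\ln q_j)^2<\infty$, all but a small mass of the served
customers are in classes of mass $e^{-dI+O(\sqrt{d\ln d})}$.
Here $I>0$ is a mutual information computed from $g_j$.
The $d$ grades of their classes follow an explicit limit distribution.
\item (Cost, Theorem~\ref{th:cost}) For identically distributed, non-flat
attributes with $Z=\int g_j^s<\infty$, serving everybody has a cost of order
$c\,d^{(1-s)/2}Z^d$, both under competition and in the cheapest system of
classes. Every grid costs more by a factor exponential in $d$.
\item (Dependence, Theorem~\ref{th:general}) For any joint distribution of
bounded requirements, and any continuous increasing cost of quality, a convex
program provides a reference price. It is correct, for most customers, up to a
factor that is logarithmic in the cost of the highest quality.
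\end{itemize}
In the Paris Metro case with $d$ attributes, most customers pay, up to a
constant factor, $d^{1/4}\prod_j\max(q_j,2)$.
Most of the market is held by $2^{d+o(d)}$ classes, where the grid would need
$4^{d+o(d)}$. The ladder disappears: in the limit, grades are spread
continuously over $[2,\infty)$.

\section{Previous work}
The model is Lehmann's~\cite{Lehmann}, which grew out of the two-type models of
Odlyzko~\cite{Odlyzko} and of Fishburn and Odlyzko~\cite{FO}.
Our definition of equilibrium is the sustainability of Baumol, Panzar and
Willig~\cite{BPW}; Demange and Henriet~\cite{DH} study it for differentiated
products.
The conflict between variety and scale is the subject of
Lancaster~\cite{Lancaster}. Prices as functions of attributes are the subject of
Rosen~\cite{Rosen}, who takes a continuum of available products as given.

The construction of an equilibrium in Section~\ref{sec:exist} is not new.
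It is the greedy rule for set cover~\cite{Chvatal}, and the rule by which
partnerships form in Farrell and Scotchmer~\cite{FS}.
It is known to be nearly optimal for entropy~\cite{HK,CFJ} and for concave
costs: for equally expensive sets and cost $M^s$, Theorem~8 of Cardinal and
Dumeunier~\cite{CD} gives the factor $1/s$.
These results compare the greedy outcome with an optimum, and do not say what
either of them is.

The closest mathematics is that of lossy data compression~\cite{Shannon}.
A list of classes is a code book, and a requirement must be encoded by a word
that dominates it.
The convex program of Section~\ref{sec:general} is of the kind that defines
graph entropy~\cite{Korner} and the rate-distortion function~\cite{Blahut}.
The logarithm of the reference price corresponds to the ideal code length of
Kontoyiannis~\cite{Kont}, or the tilted information of Kostina and
Verd\'u~\cite{KV}.
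Exponents of the type of $\ln Z$ occur in the guessing problem of Arikan and
Merhav~\cite{AM}.
Redundancies of order $\frac12\ln d$ are familiar in that
field~\cite{ZYW,SW}, and so is the use of anti-concentration to gain a factor
$\sqrt d$~\cite{PPV}.
Passing to a concave majorant is Grenander's estimator~\cite{Grenander} and the
ironing of auction theory~\cite{Myerson}.
The representation of a decreasing density as a mixture of uniform ones is
Khinchine's; see~\cite{PW} for several dimensions.
We borrow all these ideas. The present results differ from the coding theorems
we know in three respects:
\begin{itemize}
\item nobody designs the code: the results hold in every equilibrium, and the
set of customers who are served is itself an outcome of the market,
\item the solution is in closed form for every distribution of an attribute,
\item the bounds on prices hold for every $d$, with absolute constants, for
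attributes that need not be alike and need have no moments.
\end{itemize}

\section{Model and assumptions}
A quality is a vector in $[1,\infty)^d$; its coordinates are its {\em grades}.
Vectors are compared coordinate by coordinate.
A customer is a pair $(q,v)$. She accepts the qualities $b\geq q$, is
indifferent among them, and will pay at most $v\in(0,\infty]$, her {\em value}.
The population is a Borel probability measure $\mu$ on such pairs.
Any other finite total mass can be absorbed into the constant $c$ below.

Giving quality $b$ to a mass $M$ costs $c\,(W(b)M)^s$.
Here $c>0$ is the price of equipment, $s\in(0,1)$ measures the economies of
scale, and $W(b)$ is the number of basic services that one service of quality
$b$ is worth. The costs of different classes add up.
Two assumptions are in force until Section~\ref{sec:general}.
\begin{quotation}
\noindent{\bf Multiplicative quality} \ $W(b)=b_1b_2\cdots b_d$.

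\noindent{\bf Independence} \ The requirements $q_1,\ldots,q_d$ are independent
under $\mu$.
\end{quotation}
Nothing is assumed about the conditional law of $v$ given $q$.

\begin{definition}
A {\em plan} is a finite or countable family of classes $(b_k,A_k)$, where the
$A_k$ are disjoint Borel sets of customers, $M_k=\mu(A_k)>0$, and every
customer in $A_k$ accepts the quality $b_k$.
The customers in $A_k$ are {\em served}, and their {\em price} is the average
cost $p_k=c\,W(b_k)^sM_k^{s-1}$.
The {\em reservation price} $r$ of a customer is her price if she is served,
and her value otherwise.
\end{definition}
The index $k$ on a quality will refer to a class, and the index $j$ to an
attribute. An entrant who offers $b$ at price $p$ attracts the mass
$N(b,p)=\mu\{q\leq b,\ r>p\}$.
\begin{definition}
A plan is an {\em equilibrium} if no served customer pays more than her value,
and $p\,N(b,p)\leq c\,(W(b)N(b,p))^s$ for every quality $b$ and every $p>0$.
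\end{definition}
In an equilibrium almost every customer takes the best offer available to her.
Indeed, if a positive mass of customers accepted $b_k$ and had $r>p_k$, an
entrant could offer $b_k$ slightly below $p_k$, gather them together with
$A_k$, and make a profit.

\section{Beginnings}
\subsection{The equilibrium inequality}
Recall that $\theta=s/(1-s)$. We replace requirements and qualities by the
vectors $t$ and $y$ with coordinates
\[
t_j=q_j^{\theta},\qquad y_j=b_j^{\theta}.
\]
Then $|y|:=\prod_jy_j=W(b)^{\theta}$ is the volume of the {\em box}
$\prod_j(0,y_j]$.
The {\em level} $\ell$ of a customer is defined by $r=c\,e^{(1-s)\ell}$.
In any plan, class $k$ costs $c\,|y_k|^{1-s}M_k^s$, and
\begin{equation}
\label{eq:level}
e^{\ell}=|y_k|/M_k\quad\mbox{on }A_k .
\end{equation}
The condition on entrants reads $N(b,p)\leq W(b)^{\theta}(c/p)^{1/(1-s)}$, that
is,
\begin{equation}
\label{eq:NE}
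\mu\{t\leq y,\ \ell>u\}\ \leq\ |y|\,e^{-u}
\qquad\mbox{for all }y\in(0,\infty)^d,\ u\in\mathbb{R}.
\end{equation}
(If some $y_j<1$, the set on the left is empty.)
Letting $u$ tend to infinity shows that $\ell$ is finite almost everywhere.
If all values are infinite, an equilibrium therefore serves almost everybody.

\subsection{Equilibria exist}
\label{sec:exist}
We form classes one after the other. Given the set $R$ of customers not yet
served, call $(b,p)$ {\em viable} if
\begin{equation}
\label{eq:viable}
\mu(R\cap\{q\leq b,\ v\geq p\})\ \geq\ W(b)^{\theta}(c/p)^{1/(1-s)} .
\end{equation}
The left side is upper semicontinuous in $(b,p)$, by Fatou's lemma, and a
viable pair has $p\geq c\,W(b)^s\geq c$.
The viable pairs with $p$ at most a given number thus form a compact set.
If there is no viable pair, stop. Otherwise take one with the least $p$, and
make the set in~(\ref{eq:viable}) a class of quality $b$.
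Equality holds in~(\ref{eq:viable}), or else $p$ could be lowered; hence $p$ is
the average cost of the class.

Since $R$ shrinks, successive prices do not decrease.
Since $M_k\geq(c/p_k)^{1/(1-s)}$, only finitely many classes have a price at
most a given $p$.
Suppose that an entrant could profit from $(b,p)$. The customers it attracts
have $v\geq r>p$ and belong to none of those finitely many classes.
The pair $(b,p)$ would then still be viable after those classes were formed,
and one more class of price at most $p$ would follow. This is a contradiction.
\begin{claim}
Every population has an equilibrium, for every $c$.
\end{claim}
For $d=1$, under Decoupling, this is Lehmann's construction.
Our results apply to all equilibria, however they are obtained.

\subsection{Ironing the demand}
Fix an attribute, and omit its index in this paragraph and the next.
Let $G$ be the distribution function of $t$, and $\widehat G$ its least concave
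majorant on $[0,\infty)$.
As $t\geq1$, we have $\widehat G(x)\leq\min(x,1)$.
The left derivative $g$ of $\widehat G$ is therefore a nonincreasing,
left-continuous probability density on $(0,\infty)$, and $g\leq1$.
Define measures $\nu$ and $\pi$ on $(0,\infty)$ by
\begin{equation}
\label{eq:nu}
\nu[x,\infty)=g(x),\qquad \pi(dy)=y\,\nu(dy).
\end{equation}
By Fubini's theorem $\pi$ has total mass $\int g=1$.
If $G(x)<\widehat G(x)$, then $\widehat G$ is affine near $x$: since $G$ is
upper semicontinuous, a short chord of $\widehat G$ around $x$ stays above $G$,
and by minimality $\widehat G$ coincides with that chord.

Write $t=G^{-1}(V)$, where $G^{-1}(V)=\min\{x:G(x)\geq V\}$ and $V$ is uniform
on $(0,1)$.
To obtain $V$, choose it uniformly between $G(t-)$ and $G(t)$, using a new
independent random number. We keep the name $\mu$ for the measure on the
enlarged space.
Put $X=\widehat G^{-1}(V)$. Then $X$ has density $g$, and $X\leq t$.
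If $X<t$, then $G<V\leq\widehat G$ on $(X,t)$, so that $g$ is constant on
$(X,t]$.
Almost surely $g$ is continuous and positive at $X$, and hence $g(X)=g(t)>0$.

We do this for each attribute, and write
\[
\iota_j=-\ln g_j,\qquad S(x)=\sum_j\iota_j(x_j),\qquad
\nu=\nu_1\otimes\cdots\otimes\nu_d .
\]
\begin{claim}
\label{cl:iron}
The vector $X=(X_1,\ldots,X_d)$ has density $e^{-S(x)}$.
Almost surely $X\leq t$, and $g_j(X_j)=g_j(t_j)>0$ for every $j$.
\end{claim}
We write simply $S$ for the random variable $S(X)=S(t)$.
The reference price~(\ref{eq:P}) is $c\,e^{(1-s)S}$, and our task is to compare
$\ell$ with $S$.

\section{The boundary between the regimes}
Attribute $j$ is flat when $\widehat G_j(x)=\min(1,x/y_j^*)$ for some $y_j^*$.
As $\widehat G_j$ touches $G_j$ wherever it is not locally affine, this is
equivalent to
\begin{equation}
\label{eq:flat}
G_j(y_j^*)=1\quad\mbox{and}\quad G_j(x)\leq x/y_j^*\ \mbox{ for all }x .
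\end{equation}
Let one class, with box $y^*$, serve everybody. Then $G_j(y_j^*)=1$ for all
$j$ and $\ell=\ln|y^*|$, so~(\ref{eq:NE}) says that
$\prod_jG_j(y_j)\leq\prod_j(y_j/y_j^*)$ for all $y$.
Varying one coordinate of $y^*$ at a time gives~(\ref{eq:flat}), and multiplying
the inequalities~(\ref{eq:flat}) gives the converse.
\begin{claim}
\label{cl:boundary}
Suppose that all values are infinite. There is an equilibrium with a single
class if and only if every attribute is flat.
\end{claim}
For a density proportional to $q^{\alpha}$ on $[1,Q]$, flatness means that the
average cost of a class serving $[1,b]$ is least at $b=Q$.
By Claim~2 of~\cite{Lehmann} this holds for all $Q$ exactly when $\alpha>-1$
and $s\leq(\alpha+1)/(\alpha+2)$. Lehmann's boundary is thus the same in every
dimension.

We need to measure how far the attributes are from being flat. Where
$g_j(x)>0$, let
\[
\Delta_j(x)=\iota_j(x)-\iota_j(x/2)\ \geq\ 0 .
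\]
Since $g_j$ is monotone, $\Delta_j(X_j)$ vanishes almost surely if and only if
attribute $j$ is flat.
We have $\E\,e^{\Delta_j(X_j)}\leq\int g_j(x/2)\,dx=2$, and $z^2\leq e^z-1$ for
$z\geq0$. Therefore $\E\,\Delta_j(X_j)^2\leq1$.
Write $\langle z\rangle=\min(1,z^2)$, and define two {\em effective dimensions}:
\[
D^-=1+\sum_j\E\,\langle\Delta_j(X_j)\rangle,\qquad
D^+=1+\sum_j\E\,\Delta_j(X_j)^2 .
\]
They satisfy $1\leq D^-\leq D^+\leq d+1$, and both equal $1$ when all
attributes are flat.

\section{Prices}
\subsection{An upper bound from the threat of entry}
\label{sec:upper}
Consider an equilibrium. We shall test it against an entrant with a random box
$Y$. Given the customer, draw the $Y_j$ independently, $Y_j$ from the
restriction of $\nu_j$ to $[t_j,\infty)$, divided by its mass $g_j(t_j)$.
For every nonnegative function $H$ of the customer and of $Y$,
\begin{equation}
\label{eq:test}
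\E H=\int\nu(dy)\int_{\{t\leq y\}}H(\cdot,y)\,e^{S}\,d\mu .
\end{equation}
By Claim~\ref{cl:iron}, $\nu_j[X_j,t_j)=0$ almost surely, so we could equally
well have used $X_j$ in place of $t_j$.
The law of $(X,Y)$ is therefore $\one\{x\leq y\}\,dx\,\nu(dy)$.
In other words, $Y_j$ has law $\pi_j$, and, given $Y$, the point $X$ is uniform
in the box $Y$.

We first bound the spread of $S$ given $Y$.
Fix $j$, and a number $y$ such that $g_j>0$ on $(0,y)$. For $0<x<y$,
\[
|\iota_j(x)-\iota_j(y/2)|\ \leq\ \sum_{n\geq0}\Delta_j(2^nx)\,\one\{2^nx<y\}.
\]
Indeed, if $x\geq y/2$, the term $n=0$ suffices.
Otherwise, let $x'$ be the number of the form $2^nx$ that lies in $[y/2,y)$.
The terms with $n\geq1$ add up to
$\iota_j(x')-\iota_j(x)\geq\iota_j(y/2)-\iota_j(x)\geq0$.
In $L^2(0,y)$, the norm of the $n$th term is $2^{-n/2}$ times that of
$\Delta_j$, and $(\sum_n2^{-n/2})^2<12$. Hence
\[
\Var(\iota_j(X_j)\mid Y_j)\ \leq\ 12\,\E(\Delta_j(X_j)^2\mid Y_j).
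\]
Put $m(Y)=\E(S\mid Y)$. The $X_j$ are independent given $Y$, so
$\E(S-m(Y))^2\leq12D^+$. For every $z\geq1$ we get
\begin{equation}
\label{eq:cheb}
\Pr\bigl(|S-m(Y)|>z\sqrt{D^+}\,\bigr)\ \leq\ 12/z^2 .
\end{equation}

Now let $K\geq1$ and $L=\ln(K\sqrt{D^+})$.
For every box $y$ and every real $w$, inequality~(\ref{eq:NE}) gives
\[
\int_{\{t\leq y,\ w\leq S<w+1,\ \ell>S+L\}}e^{S}\,d\mu
\ \leq\ e^{w+1}\,|y|\,e^{-w-L}\ =\ \frac{e\,|y|}{K\sqrt{D^+}} .
\]
The values of $S$ within $z\sqrt{D^+}$ of $m(y)$ are covered by at most
$3z\sqrt{D^+}$ intervals $[w,w+1)$.
We add over these intervals, and use~(\ref{eq:test}), the identity
$\int|y|\,\nu(dy)=1$, and~(\ref{eq:cheb}). With $z=K^{1/3}$, the result is
\begin{equation}
\label{eq:upper}
\mu\bigl\{\ell>S+\ln(K\sqrt{D^+})\bigr\}\ \leq\ \frac{3ez}{K}+\frac{12}{z^2}
\ \leq\ 21\,K^{-2/3}.
\end{equation}

\subsection{A lower bound for every plan}
\label{sec:lower}
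We show that no box contains many customers with a high reference price.
Since $X$ has density $e^{-S(x)}$,
\begin{equation}
\label{eq:box0}
\mu\{X\leq y,\ S\geq u\}\ \leq\ |y|\,e^{-u}.
\end{equation}
This is close to an equality only if $S(x)$ is close to $u$ on most of the box,
which cannot happen if many attributes vary inside the box.
We use Esseen's inequality~\cite{Esseen}, \cite[Chapter III]{Petrov}: there is
an absolute constant $C_0$ such that, for independent real random variables
$\zeta_j$ with independent copies $\zeta_j'$, and for every $w$,
\begin{equation}
\label{eq:esseen}
\Pr\Bigl(w\leq\sum_j\zeta_j\leq w+1\Bigr)\ \leq\
C_0\Bigl(\sum_j\E\,\langle\zeta_j-\zeta_j'\rangle\Bigr)^{-1/2}.
\end{equation}

Let $\Phi(x)=\sum_j\langle\Delta_j(x_j)\rangle$. We shall prove that, for an
absolute constant $C_1$ and for all $y$, $u$ and $\rho\geq1$,
\begin{equation}
\label{eq:box1}
\mu\{X\leq y,\ S\geq u,\ \Phi(X)\geq\rho\}\ \leq\ C_1\,|y|\,e^{-u}/\sqrt{\rho}.
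\end{equation}
Shrinking the box if necessary, we may suppose that $g_j>0$ on $(0,y_j)$ for
each $j$. Let $\xi$ be uniform in the box.
The left side of~(\ref{eq:box1}) is at most
\[
|y|\sum_{n\geq0}e^{-u-n}\,
\Pr\bigl(u+n\leq S(\xi)\leq u+n+1,\ \Phi(\xi)\geq\rho\bigr),
\]
and it is enough to bound each probability by an absolute multiple of
$\rho^{-1/2}$. There are two cases.
\begin{itemize}
\item Suppose $\E\Phi(\xi)\leq\rho/2$. The terms of $\Phi(\xi)$ are independent
and lie in $[0,1]$, so $\Var\,\Phi(\xi)\leq\rho/2$.
By Chebyshev's inequality $\Pr(\Phi(\xi)\geq\rho)\leq2/\rho\leq2/\sqrt\rho$.
\item Suppose $\E\Phi(\xi)>\rho/2$. We have
$\langle z-z'\rangle\leq2\langle z\rangle+2\langle z'\rangle$, and the density
of $\xi_j/2$ is at most twice that of $\xi_j$. Hence, for every real $m$,
\[
\E\langle\Delta_j(\xi_j)\rangle
\leq2\,\E\langle\iota_j(\xi_j)-m\rangle+2\,\E\langle\iota_j(\xi_j/2)-m\rangle
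\leq6\,\E\langle\iota_j(\xi_j)-m\rangle .
\]
Put $\zeta_j=\iota_j(\xi_j)$, and average over $m=\zeta_j'$. This gives
$\sum_j\E\langle\zeta_j-\zeta_j'\rangle\geq\rho/12$,
and~(\ref{eq:esseen}) bounds the probability by $C_0\sqrt{12/\rho}$.
\end{itemize}
This proves~(\ref{eq:box1}).

Now take any plan and any $K\geq1$. Let $B$ be the set of served customers with
$\ell<S+\ln(\sqrt{D^-}/K)$.
By~(\ref{eq:level}), the members of $B$ in class $k$ have $X\leq y_k$ and
$S\geq u_k$, where $u_k$ is defined by $|y_k|e^{-u_k}=M_k\sqrt{D^-}/K$.
Recall that $\sum_kM_k\leq1$.

If $D^-\leq3K^{2/3}$, adding~(\ref{eq:box0}) over the classes gives
$\mu(B)\leq\sqrt{D^-}/K\leq\sqrt3\,K^{-2/3}$.
Otherwise put $\rho=D^-/3>1$. The variable $\Phi(X)$ has mean
$D^--1\geq2\rho$ and variance at most $3\rho$. Therefore
$\mu\{\Phi(X)<\rho\}\leq3/\rho\leq3K^{-2/3}$.
Adding~(\ref{eq:box1}) over the classes shows that the rest of $B$ has mass at
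most $\sqrt3\,C_1/K$. In both cases
\begin{equation}
\label{eq:lower}
\mu(B)\ \leq\ (3+\sqrt3\,C_1)\,K^{-2/3}.
\end{equation}

\subsection{The price law}
Expressed in prices, (\ref{eq:upper}) and~(\ref{eq:lower}) are our main result.
\begin{theorem}
\label{th:price}
There is an absolute constant $C$ with the following property.
Assume Multiplicative quality and Independence. Let $d$, $s$, $c$, the laws of
the attributes and the values be arbitrary, and let $K\geq1$.
\begin{itemize}
\item[(a)] In every equilibrium, the customers with
$r>(K\sqrt{D^+})^{1-s}\,P(q)$ have mass at most $CK^{-2/3}$.
\item[(b)] In every plan, the served customers whose price is less than
$(\sqrt{D^-}/K)^{1-s}\,P(q)$ have mass at most $CK^{-2/3}$.
\end{itemize}
\end{theorem}
The two bounds have the same order whenever $D^+/D^-$ is bounded.
This is so if the attributes have a common non-flat law, since then
$D^-=1+d\,\E\langle\Delta_1(X_1)\rangle$ and $D^+\leq d+1$.
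It is also so, for unlike attributes, if the functions $\Delta_j$ have a common
bound.
The theorem also tells who is served. Outside the two exceptional sets, a
customer whose value exceeds the bound in (a) is served, and a customer whose
value is below the bound in (b) is not.

\section{The differentiated regime in many dimensions}
\label{sec:diff}
In this section $s$ is fixed, and all attributes have the same, fixed, non-flat
law. We write $g$, $\iota$ and $\pi$ without an index.
Constants may depend on $s$ and on this law. They do not depend on $d$, on $c$,
on the values or on the equilibrium.

\subsection{The number of classes and their grades}
Assume here that $\E(\ln q_1)^2<\infty$.
We have $X_1\leq t_1$ and $\mu\{X_1<x\}\leq x$. We also have $\iota\geq0$ and
$\mu\{\iota(X_1)>u\}\leq\mu\{X_1>e^{u/2}\}+e^{-u/2}$.
So $\ln X_1$ and $\iota(X_1)$ have finite variances.
With $Y$ as in Section~\ref{sec:upper}, $X_1/Y_1$ is uniform on $(0,1)$, and we
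define
\begin{equation}
\label{eq:I}
I=\E\bigl(\iota(X_1)-\ln Y_1\bigr)=\E\bigl(\iota(X_1)-\ln X_1\bigr)-1 .
\end{equation}
With respect to the product of its marginals, the law of $(X_1,Y_1)$ has
density $\one\{x\leq y\}/(y\,g(x))$. Thus $I$ is the mutual information of this
pair.
It is positive: $X_1$ is uniform on $(0,Y_1]$, and $Y_1$ is not constant,
because the attribute is not flat.

Consider an equilibrium. We claim that the members of a class look much like
uniform points of its box.
For each $k$ let $B_k$ be a subset of the box $y_k$, of volume at most
$\delta|y_k|$.
A customer of class $k$ who is not exceptional in Theorem~\ref{th:price}(a) has
$e^{-S}\leq K\sqrt{d+1}\,M_k/|y_k|$, by~(\ref{eq:level}).
Since $e^{-S}$ is the density of $X$, adding over $k$ gives
\begin{equation}
\label{eq:transfer}
\sum_k\mu(A_k\cap\{X\in B_k\})\ \leq\ CK^{-2/3}+\delta K\sqrt{d+1}.
\end{equation}

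We apply this twice. For a uniform point $\xi$ of a box $y$, the variables
$\ln(y_j/\xi_j)$ are independent standard exponentials.
Such a variable $\zeta$ has $\E\,e^{\lambda(\zeta-1)}\leq e^{\lambda^2}$ for
$|\lambda|\leq1/2$. Taking $\lambda=\pm\frac12\sqrt{(\ln d)/d}$ gives
\[
\Pr\Bigl(\bigl|\ln|y|-\textstyle\sum_j\ln\xi_j-d\bigr|>z\sqrt{d\ln d}\Bigr)
\ \leq\ 2\,d^{1/4-z/2}.
\]
Given $\varepsilon>0$, choose first $K$ and then $z$ so large that, with
$\delta=2d^{1/4-z/2}$, the right side of~(\ref{eq:transfer}) is at most
$\varepsilon/3$ for every $d\geq2$.
Then, outside a mass $\varepsilon/3$, a customer of class $k$ satisfies
\[
\ln|y_k|=\sum_j(\ln X_j+1)+O(\sqrt{d\ln d}).
\]
By Theorem~\ref{th:price}, outside another mass $\varepsilon/3$, she satisfies
$\ell=S+O(\ln d)$.
By Chebyshev's inequality, outside a third such mass,
$S-\sum_j(\ln X_j+1)=dI+O(\sqrt d)$.
Since $\ln M_k=\ln|y_k|-\ell$, we conclude that
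$\ln M_k=-dI+O(\sqrt{d\ln d})$.

For the second application, let $\psi$ be continuously differentiable with
compact support in $(0,\infty)$, and let $\chi(x)=(x\psi(x))'$.
The mean of $\chi$ over any interval $(0,y_j)$ is $\psi(y_j)$.
By Hoeffding's inequality, for each $\eta>0$, the part of a box $y$ on which
$|\sum_j\chi(x_j)-\sum_j\psi(y_j)|>\eta d$ has a relative volume that is
exponentially small in $d$, uniformly in $y$.
By~(\ref{eq:transfer}) with $K=d$, the served customers whose point $X$ lies in
that part of the box of their class have vanishing mass.
By the law of large numbers, $d^{-1}\sum_j\chi(X_j)$ tends in probability to
$\E\chi(X_1)=\E\psi(Y_1)=\int\psi\,d\pi$.
So $d^{-1}\sum_j\psi(y_j)$ is close to $\int\psi\,d\pi$ for the classes of all
but a vanishing mass of customers.
As $\pi$ is a probability measure on $(0,\infty)$, this extends by approximation
to all bounded continuous $\psi$. We have proved the following.
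\begin{theorem}
\label{th:classes}
Assume Multiplicative quality and Independence, and let the attributes have a
common non-flat law with $\E(\ln q_1)^2<\infty$.
\begin{itemize}
\item[(a)] For every $\varepsilon>0$ there is an $L$ such that, for all
$d\geq2$ and in every equilibrium, the classes with
$|\ln M_k+dI|>L\sqrt{d\ln d}$ have total mass at most $\varepsilon$.
Consequently, at most $e^{dI+L\sqrt{d\ln d}}$ classes contain all served
customers except for a mass $\varepsilon$, and every set of classes of total
mass at least $2\varepsilon$ has at least
$\varepsilon\,e^{dI-L\sqrt{d\ln d}}$ members.
\item[(b)] For every bounded continuous $\psi$ and every $\eta>0$, the total
mass of the classes whose quality $b$ has
$|d^{-1}\sum_j\psi(b_j^{\theta})-\int\psi\,d\pi|>\eta$ tends to zero as
$d\rightarrow\infty$, uniformly over $c$, values and equilibria.
\end{itemize}
\end{theorem}

\subsection{Total cost, and the failure of grids}
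Assume now, instead, that $Z=\int_0^{\infty}g(x)^s\,dx$ is finite.
Total cost is dominated by rare, demanding customers, whom
Theorem~\ref{th:price} may neglect. We reach them through the density
$g^*=g^s/Z$, which is again nonincreasing and left-continuous.

One elementary fact serves in both directions. Suppose that a function $H$ on a
set $A$ satisfies $\mu(A\cap\{H>u\})\leq Te^{-u}$ for all $u$. The decreasing
rearrangement of $e^H$ is then at most $T/m$ at the point $m$, and so
\begin{equation}
\label{eq:kolm}
\int_Ae^{(1-s)H}d\mu\ \leq\ \int_0^{\mu(A)}(T/m)^{1-s}dm
\ =\ T^{1-s}\mu(A)^s/s .
\end{equation}

Take first any plan that serves almost everybody.
Under the probability measure $\mu^*=Z^{-d}e^{(1-s)S}\mu$ the $X_j$ are
independent with density $g^*$. The mean of $\Phi(X)$ under $\mu^*$ is a fixed
positive multiple of $d$; let $\rho$ be half of it.
For large $d$ we have $\rho\geq1$ and $\mu^*\{\Phi(X)\geq\rho\}\geq1/2$.
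By~(\ref{eq:box1}) and~(\ref{eq:kolm}),
\begin{equation}
\label{eq:costlow}
\frac{Z^d}{2}\leq\sum_k\int_{A_k\cap\{\Phi(X)\geq\rho\}}\!\!e^{(1-s)S}d\mu
\leq\frac1s\Bigl(\frac{C_1}{\sqrt\rho}\Bigr)^{1-s}\sum_k|y_k|^{1-s}M_k^s .
\end{equation}
The last sum is the cost of the plan, divided by $c$. The cost is therefore at
least a constant times $c\,d^{(1-s)/2}Z^d$.
For the finitely many remaining $d$, the same argument with~(\ref{eq:box0})
shows that it is at least $s\,c\,Z^d$.

Take next an equilibrium. Its cost is at most $c\int e^{(1-s)\ell}d\mu$.
Build the product measure $\nu^*$ from $g^*$, as $\nu$ was built from $g$, and
let $(X^*,Y^*)$ have the law $\one\{x\leq y\}\,dx\,\nu^*(dy)$.
Since $\nu^*\{y\geq t\}=Z^{-d}e^{-sS}$,
\begin{equation}
\label{eq:costup}
\int e^{(1-s)\ell}d\mu
=Z^d\int\nu^*(dy)\int_{\{t\leq y\}}e^{(1-s)\ell+sS}\,d\mu .
\end{equation}
The variables $\Gamma_j=\iota(Y_j^*)-\iota(X_j^*)$ are nonnegative, independent
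and identically distributed.
Because $g^*(x)=\nu_j^*[x,\infty)$, the set on which $g^*<\lambda$ has
$\nu_j^*$-measure at most $\lambda$.
Conditioning on $X_j^*$ gives $\Pr(\Gamma_j>u)\leq e^{-su}$.
So $\Gamma_j$ has all moments; let $\gamma$ be its mean.

Fix $y$ with $S(y)<\infty$, as holds $\nu^*$-almost everywhere.
For an integer $n$ put $w=S(y)-d\gamma+n$, and let $\beta_y(n)$ be the relative
volume of the part of the box $y$ on which $w\leq S(x)<w+1$.
The set $A=\{t\leq y,\ w\leq S<w+1\}$ has mass at most $|y|\beta_y(n)e^{-w}$,
by Claim~\ref{cl:iron}. From~(\ref{eq:NE}) and~(\ref{eq:kolm}),
\[
\int_Ae^{(1-s)\ell+sS}d\mu\ \leq\ e^{s(w+1)}\,|y|^{1-s}\mu(A)^s/s
\ \leq\ (e^s/s)\,|y|\,\beta_y(n)^s .
\]
The measure $|y|\,\nu^*(dy)$ is the law of $Y^*$, and $X^*$ is uniform in the
box $Y^*$. By Jensen's inequality, (\ref{eq:costup}) is therefore at most
$(e^s/s)\,Z^d\sum_n\beta(n)^s$, where
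\[
\beta(n)=\E\,\beta_{Y^*}(n)=\Pr\Bigl(n\leq\sum_j(\gamma-\Gamma_j)<n+1\Bigr).
\]
Fix an even integer $m$ with $m\theta\geq2$, and put
$\omega_n=(1+|n|/\sqrt d)^m$.
The $m$th moment of $\sum_j(\gamma-\Gamma_j)$ is $O(d^{m/2})$, so
$\sum_n\beta(n)\omega_n=O(1)$. H\"older's inequality gives
\[
\sum_n\beta(n)^s\ \leq\ \Bigl(\sum_n\beta(n)\omega_n\Bigr)^{s}
\Bigl(\sum_n\omega_n^{-\theta}\Bigr)^{1-s}=O(d^{(1-s)/2}).
\]
This matches the lower bound from~(\ref{eq:costlow}).

Finally, a grid cuts the range of each attribute into intervals, gives each
interval a grade that is acceptable throughout it, and has one class for each
product of intervals of positive mass.
Its cost is $c\prod_jJ_j$, where $J_j$ is the sum of
$(\mbox{grade}\times\mbox{mass})^s$ over the intervals of attribute $j$.
By the lower bound there is a $d_0$ such that, in dimension $d_0$, every plan
that serves almost everybody costs at least $2cZ^{d_0}$.
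Using the intervals of attribute $j$ on each of $d_0$ attributes shows that
$J_j^{d_0}\geq2Z^{d_0}$. Thus $J_j\geq2^{1/d_0}Z$, whatever the intervals.
\begin{theorem}
\label{th:cost}
Assume Multiplicative quality and Independence, and let the attributes have a
common non-flat law with $Z<\infty$. There are $L\geq1$ and $\eta>0$ such that,
for all $d$ and $c$ and all values:
\begin{itemize}
\item[(a)] every equilibrium costs at most $L\,c\,d^{(1-s)/2}Z^d$,
\item[(b)] every plan that serves almost all customers costs at least
$L^{-1}c\,d^{(1-s)/2}Z^d$,
\item[(c)] every grid costs at least $c\,(1+\eta)^dZ^d$.
\end{itemize}
In particular, for large $d$, no grid is an equilibrium.
\end{theorem}

\subsection{Power laws}
Let each requirement have a density proportional to $q^{\alpha}$ on
$[1,\infty)$, with $\alpha<-1$.
Put $\kappa=-(\alpha+1)(1-s)/s$, so that $G(x)=1-x^{-\kappa}$ for $x\geq1$.
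The tangent from the origin touches $G$ at $t_0=(1+\kappa)^{1/\kappa}$, and
$q_0=t_0^{1/\theta}$ is the lowest grade of Lehmann's ladder. We get
\[
g(x)=\kappa\,\max(x,t_0)^{-1-\kappa},\qquad
\pi(y,\infty)=(y/t_0)^{-\kappa}\ \mbox{ for }y\geq t_0 .
\]
Since $s(1+\kappa)=(2+\alpha)s-\alpha-1$, Theorem~\ref{th:price} says that,
outside a small mass of customers and up to a constant factor, the price is
\[
c\;d^{(1-s)/2}\,\kappa^{-(1-s)d}\,
\prod_{j=1}^{d}\max(q_j,q_0)^{(2+\alpha)s-\alpha-1}.
\]
The exponent is the one that governs the ratio between the prices of
neighboring classes in~\cite{Lehmann}.
The ladder itself does not survive: by Theorem~\ref{th:classes}(b), a grade is
distributed in the limit as $q_0$ times a requirement.
Moreover, $\E\,\iota(X_1)=-\ln\kappa+(1+\kappa)\ln t_0+1/\kappa$ and
$\E\ln Y_1=\ln t_0+1/\kappa$, so~(\ref{eq:I}) gives
\[
e^{I}=1+1/\kappa .
\]
For $\alpha=-2$ and $s=1/2$ we have $\kappa=1$ and $q_0=2$: the market uses one
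bit for each attribute.
The ladder, whose $n$th grade has mass $2^{-n}$, has an entropy of two bits.
Theorem~\ref{th:cost} applies when $\alpha<-2$, which is the condition for $Z$
to be finite.

\subsection{The general picture}
Let the price of equipment fall. Suppose that $\E(\ln q_1)^2<\infty$, and let
$h$ and $\sigma^2>0$ be the mean and the variance of $\iota(X_1)$.
Suppose also that the value $v$ has a fixed law on $(0,\infty)$, with any
dependence on $q$. For a real number $z$, take
\begin{equation}
\label{eq:cz}
c=\exp\bigl(-(1-s)(dh+z\sigma\sqrt d\,)\bigr),
\end{equation}
so that $\ln P(q)=(1-s)(S-dh-z\sigma\sqrt d)$.
Apply Theorem~\ref{th:price} with $K=d$. Outside a vanishing mass, a served
customer has $\ln P(q)\leq\ln v+O(\ln d)$, and an unserved one has
$\ln P(q)\geq\ln v-O(\ln d)$.
Both $\ln v$ and $\ln d$ are negligible in comparison with $\sqrt d$, and $S$
obeys the central limit theorem. This proves the last item below; the first two
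restate Theorems~\ref{th:price} and~\ref{th:classes}.
\begin{law}[Technological change]
Assume Multiplicative quality and Independence, and let the attributes have a
common non-flat law with $\E(\ln q_1)^2<\infty$. With or without Decoupling,
the following hold in every equilibrium.
\begin{itemize}
\item At each $c$, all served customers but a mass $\varepsilon$ pay
$d^{(1-s)/2}P(q)$, up to a factor that is independent of $c$ and $d$. This
quantity is proportional to $c$.
\item The exponent $I$ of the size of the classes, and the limit law $\pi$ of
their grades, depend neither on $c$ nor on the values.
\item If $v$ has a fixed law on $(0,\infty)$ and $c$ is given by~(\ref{eq:cz}),
the mass of served customers tends, as $d\rightarrow\infty$, to the value at
$z$ of the standard normal distribution function.
\end{itemize}
\end{law}

\section{Dependent requirements}
\label{sec:general}
Suppose first that only a segment of the population has independent
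requirements: $\mu\geq w\mu'$, where $w>0$ and the probability measure $\mu'$
satisfies Independence.
In an equilibrium for $\mu$, the function $\ell+\ln w$ satisfies~(\ref{eq:NE})
under $\mu'$, and Section~\ref{sec:upper} used no other property of the
equilibrium.
Section~\ref{sec:lower} used only~(\ref{eq:level}) and $\sum_kM_k\leq1$.
So Theorem~\ref{th:price} holds within the segment, with $P$ and $D^{\pm}$
computed from $\mu'$, once the price bound in (a) is multiplied by
$w^{-(1-s)}$. This covers finite mixtures of populations with independent
requirements.

We now drop both assumptions of the model.
Let requirements and qualities lie in $[1,Q]^d$, let $W\geq1$ be continuous and
nondecreasing, and let $\mu$ be arbitrary.
Section~\ref{sec:exist} is unchanged, and~(\ref{eq:level}) and~(\ref{eq:NE})
hold with $W(b)^{\theta}$ in place of $|y|$.
Put $\Lambda=1+\theta\ln W(Q,\ldots,Q)$.
For a measure $\nu$ on $[1,Q]^d$, write $a(q)=\nu\{b\geq q\}$, and consider the
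program
\begin{equation}
\label{eq:program}
\mbox{maximize}\ \int\ln a(q)\,d\mu\quad\mbox{subject to}\quad
\int W^{\theta}d\nu=1 .
\end{equation}
The feasible measures form a weakly compact set. On it $a(q)$ is upper
semicontinuous in $\nu$ and at most $1$, so a maximum exists by Fatou's lemma.
A point mass at the highest quality gives a finite objective. The optimal $a$
is therefore positive almost everywhere, and by strict concavity it is unique
up to a null set. Put $S=-\ln a\geq0$.

Fix $b$, and mix the optimal $\nu$ with a proportion $\eta$ of the feasible
point mass at $b$. With $a_b=\one\{q\leq b\}/W(b)^{\theta}$, optimality gives
$\int\eta^{-1}\ln(1-\eta+\eta\,a_b/a)\,d\mu\leq0$.
As $\eta$ decreases from $1/2$ to $0$, the integrand is bounded below and
increases to $a_b/a-1$. Hence
\begin{equation}
\label{eq:kkt}
\int_{\{q\leq b\}}e^{S}d\mu\leq W(b)^{\theta},\quad\mbox{and so}\quad
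\mu\{q\leq b,\ S\geq u\}\leq W(b)^{\theta}e^{-u}.
\end{equation}
By~(\ref{eq:level}), at most a share $1/K$ of any class has $S\geq\ell+\ln K$.

In an equilibrium, integrating~(\ref{eq:NE}) against $\nu$ gives
$\int_{\{\ell>u\}}e^{-S}d\mu\leq e^{-u}$. For each integer $n\geq0$ it follows
that
\[
\mu\{n\leq S<n+1,\ \ell>S+\ln(K\Lambda)\}\ \leq\ e/(K\Lambda).
\]
At the highest quality, (\ref{eq:kkt}) gives
$\mu\{S\geq\Lambda-1+\ln K\}\leq1/K$.
The remaining values of $S$ are covered by at most $\Lambda+\ln K$ of the
intervals $[n,n+1)$. Adding up, we obtain our last result.
\begin{theorem}
\label{th:general}
Let qualities lie in $[1,Q]^d$, let $W\geq1$ be continuous and nondecreasing,
and let the population be arbitrary.
Put $P(q)=c\,a(q)^{-(1-s)}$, where $a$ solves~(\ref{eq:program}), and let
$K\geq1$.
\begin{itemize}
\item[(a)] In every equilibrium, the customers with $r>(K\Lambda)^{1-s}P(q)$
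have mass at most $(1+e+e\ln K)/K$.
\item[(b)] In every plan, the served customers whose price is less than
$K^{-(1-s)}P(q)$ have mass at most $1/K$.
\end{itemize}
\end{theorem}
For bounded independent requirements and multiplicative quality, the function
$\prod_jg_j(q_j^{\theta})$ is feasible in~(\ref{eq:program}).
By Claim~\ref{cl:iron} it satisfies the first inequality of~(\ref{eq:kkt}),
which implies optimality by Jensen's inequality.
The two reference prices then agree, and Theorem~\ref{th:price}(b) shows that
$\Lambda$ cannot be replaced by anything of smaller order than $\sqrt\Lambda$.

\section{Further work and conclusions}
With several attributes we have no description of the individual classes that
competition creates. For independent requirements and multiplicative quality
we can nevertheless say what most customers pay. For many similar attributes we
can also say how many classes share the market and which grades they offer.
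All of this is read from one concave majorant for each attribute. At this level
of precision, Lehmann's conclusion that the market is shaped by the economies
of scale and the distribution of requirements does not need Decoupling.

The results have limits. Prices are determined up to a constant factor and
outside a small set of customers. We have not tried to make the constants
small, and for two or three attributes the price law gives only an order of
magnitude.
The count of classes concerns those that hold most of the market, and ignores
the many small classes that serve unusual customers.
For dependent requirements, a gap between $\sqrt\Lambda$ and $\Lambda$ remains.
Finally, we have kept free entry, sharp requirements and the absence of savings
between classes. It would be interesting to know how much of the price law
remains when classes share equipment.

\end{document}
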